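\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}

\title{On the Stability of Sparse Geometric MPNNs:\\ A Sharp Connectivity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing networks that see only edge lengths identify a generic geometric graph in $\RR^d$ exactly when the graph is generically globally rigid, and every $d(d+1)$-connected graph has this property. On such graphs, invariant networks appear to be as powerful as equivariant ones. This conclusion assumes that lengths are known exactly. We ask how many bits per edge it requires when the $n$ points are arbitrary but slightly perturbed at random.

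We find a sharp threshold. In the worst case over $d(d+1)$-connected graphs, invariant networks need $n^{\Theta(1)}$ bits. For $K$-connected graphs with $K>d(d+1)$, the number drops to $\Theta(\log^2 n/\log K)$. In three dimensions the drop occurs between connectivity $12$ and $13$. Equivariant networks need only $O(\log n)$ bits on every connected graph. Our upper bound is a stable form of Vill\'anyi's global rigidity theorem. It holds simultaneously for all graphs on the point cloud, including graphs built from the points themselves.
\end{abstract}

\section{Introduction}
Molecules and point clouds are commonly represented as geometric graphs, in which each node has a position in $\RR^d$ and exchanges messages with a few other nodes. Invariant geometric graph neural networks (I-GGNNs) build these messages from edge lengths. Equivariant ones (E-GGNNs) also use edge directions. A basic problem is to understand what the directions contribute.

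For full graphs in $\RR^3$, I-GGNNs fail on certain exceptional point clouds \citep{PC}, while an E-GGNN with vector features separates all point clouds \citep{DADM}. For sparse graphs, Sverdlov and Dym \citep{SD} settled the generic case. E-GGNNs identify generic inputs exactly on connected graphs, and I-GGNNs do so exactly on generically globally rigid graphs. The second class is large. Vill\'anyi \citep{V}, resolving a conjecture of Lov\'asz and Yemini \citep{LY} in a stronger form, proved that every $d(d+1)$-connected graph is generically globally rigid in $\RR^d$. Together, these results suggest that directions contribute nothing once a graph in $\RR^3$ is $12$-connected.

Both results concern exact real numbers. They allow two very different shapes to have edge lengths that agree to a huge number of digits. This leads to our first question.

\medskip\noindent\textbf{Question 1.} How accurately must an invariant network read the edge lengths of a sparse graph in order to identify a typical input?\medskip

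We model typical inputs as in smoothed analysis \citep{ST}: an adversary places the points, and each point is then perturbed independently. Table~\ref{tab} gives the answer in terms of connectivity. At the connectivity $d(d+1)$ that guarantees generic identification, polynomially many bits can be necessary. With one more unit of connectivity, $O(\log^2 n)$ bits always suffice. No expansion, triangles or other local structure is assumed.

\medskip\noindent\textbf{Question 2.} Does high connectivity close the gap between invariant and equivariant networks?\medskip

No fixed connectivity does. E-GGNNs amplify input errors at most polynomially on every connected graph. On $K$-connected graphs, I-GGNNs can be forced to amplify them by $n^{\Theta(\log n/\log K)}$, which is polynomial only when $K=n^{\Omega(1)}$. The gap already appears for a simple bond-angle energy that one equivariant layer computes exactly.

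\begin{table}[t]
\centering
\caption{Bits per edge needed to determine the shape to a small constant accuracy, with high probability. Entries are worst cases over graphs and over $1/n$-smooth point clouds (Definition~\ref{def:smooth}), for $n\ge 2K^2$.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Network & Connectivity & Bits & Source\\
\midrule
I-GGNN & $K<d(d+1)$ & no precision suffices & \citep{LY,SD}\\
I-GGNN & $K=d(d+1)$ & $n^{\Theta(1)}$ & Corollary~\ref{cor:inv}, Theorem~\ref{thm:lower}(a)\\
I-GGNN & $K>d(d+1)$ & $\Theta(\log^2 n/\log K)$ & Corollary~\ref{cor:inv}, Theorem~\ref{thm:lower}(b)\\
E-GGNN & connected & $O(\log n)$ & Theorem~\ref{thm:equi}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions}
\begin{itemize}
\item We prove a stable global rigidity theorem for $K$-connected graphs, with a quasi-polynomial condition number for every $K>d(d+1)$.
\item We show that both the threshold $d(d+1)+1$ and the order of the exponent are optimal.
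\item We deduce a superpolynomial separation between invariant and equivariant networks, on bounded-degree graphs where both are generically complete.
\end{itemize}

\paragraph{Appendix} Appendix~\ref{app:related} discusses related work and the origins of our techniques. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Setup: Geometric Graph Neural Networks at Finite Precision}
We fix $d\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

\paragraph{Geometric graphs}
A geometric graph $\G=(A,X)$ consists of a simple graph $A$ on $[n]=\{1,\dots,n\}$, where $n\ge2$, and positions $X=(x_1,\dots,x_n)$ in $\RR^d$. The neighbors of $i$ form the set $\N_i$, and the \emph{star} of $i$ is $\N_i\cup\{i\}$. A graph is \emph{$K$-connected} if it has more than $K$ nodes and cannot be disconnected by deleting fewer than $K$ nodes. Rigid motions include reflections.

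We compare $X$ with an arbitrary second configuration $Y$ in $\RR^d$. A pair $ij$ is \emph{$\varepsilon$-tight} if
\[
\bigl|\,\|y_i-y_j\|-\|x_i-x_j\|\,\bigr|\le\varepsilon .
\]
A set $Z\subseteq[n]$ is \emph{$\eta$-fitted} if one rigid motion $g$ satisfies $\|y_i-gx_i\|\le\eta$ for all $i\in Z$. All pairs in such a set are $2\eta$-tight. In this language, $(A,X)$ is \emph{globally rigid} if $[n]$ is $0$-fitted whenever all edges are $0$-tight.

\paragraph{Typical inputs}
The following notion is our quantitative substitute for genericity.

\begin{definition}\label{def:smooth}
Let $0<\sigma\le1$. A random point cloud $X$ is \emph{$\sigma$-smooth} if its points are independent, lie in $[-2,2]^d$, and have densities bounded by $\sigma^{-d}$.
\end{definition}

For example, each point may be uniform in an arbitrarily placed cube of side $\sigma$. Given a failure probability $0<\delta<1$, we write
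\[
L=\frac{n}{\sigma\delta}.
\]

\paragraph{E-GGNNs and I-GGNNs}
We use the models of \citep{SD}, which build on \citep{J}. An E-GGNN of depth $T$ starts from zero features and applies $O(d)$-equivariant updates
\[
v_i^{(t+1)}=f_{(t)}\bigl(\lms (v_j^{(t)},\,x_i-x_j): j\in\N_i\rms\bigr).
\]
Its output is a function of the multiset $\lms f_{\rm inv}(v_i^{(T)}):i\in[n]\rms$, where $f_{\rm inv}$ is $O(d)$-invariant. An I-GGNN has invariant features and receives $\|x_i-x_j\|$ in place of $x_i-x_j$. A network is \emph{maximally expressive} if its updates and readout are injective on multisets and $f_{\rm inv}$ separates orbits.

\paragraph{Stable identification}
An \emph{$\varepsilon$-reading} of $\G$ replaces each input $x_i-x_j$ by an arbitrary vector $r_{ij}$ within distance $\varepsilon$ of it. An I-GGNN then receives $\|r_{ij}\|$.

\begin{definition}
A network \emph{identifies $\G=(A,X)$ with amplification $\kappa$} if the following holds for all $0<\varepsilon\le1/\kappa$ and all geometric graphs $\hat\G=(\hat A,Y)$. If some $\varepsilon$-readings of $\G$ and $\hat\G$ give the same output, then, after relabeling $\hat\G$, we have $\hat A=A$ and $[n]$ is $\kappa\varepsilon$-fitted.
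\end{definition}

Thus $O(\log(\kappa/\eta))$ bits per edge determine the shape to accuracy $\eta$. No assumption is made on the competitor $\hat\G$.

\section{Stability of I-GGNN}
Our main result is a statement about distances alone.

\begin{theorem}[stable global rigidity]\label{thm:main}
Let $X$ be $\sigma$-smooth. With probability at least $1-\delta$, the following holds for every $K\ge d(d+1)$, every $K$-connected graph $A$ on $[n]$, every $Y$ and every $\varepsilon>0$. If all edges of $A$ are $\varepsilon$-tight, then $[n]$ is $\kappa\varepsilon$-fitted, where
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
L^{C\log n/\log K} & \text{if } K>d(d+1),\\
L^{Cn^2} & \text{if } K=d(d+1).
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}[Proof idea]
We regard the pairs $(x_i,y_i)$ as points of $\RR^{2d}$ and count the singular values of their rigidity matrix that are much larger than $\varepsilon$. A quantitative form of Sard's theorem shows that, for typical $X$ and \emph{every} $Y$, a sparse subgraph with $w$ nodes has hardly more than $dw$ of them. On the other hand, a random ordering count due to Vill\'anyi shows that a node whose star is far from fitted contributes $d+\frac12-\frac{d(d+1)}{2k}$ on average, using $k$ of its neighbors. This exceeds $d$ for $k=d(d+1)+1$. Hence a constant fraction of the stars are fitted.

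We glue these stars into nearly rigid pieces and replace each piece by a clique on its boundary. The new graph is still $K$-connected and is smaller by a factor $K^{c}$, while the error has grown by a factor $L^C$. After $O(\log n/\log K)$ rounds, only a clique remains.
\end{proof}

The good event does not depend on $A$. The theorem therefore applies to nearest-neighbor graphs, cutoff graphs and learned graphs whenever they are sufficiently connected.

\begin{corollary}[stability of I-GGNN]\label{cor:inv}
Let $X$ be $\sigma$-smooth. With probability at least $1-\delta$, for every $K\ge d(d+1)$ and every $K$-connected $A$, a maximally expressive I-GGNN of depth one identifies $(A,X)$ with amplification of the form \eqref{eq:kappa}.
\end{corollary}

The proof also gives a local statement that needs no connectivity. It applies to every $K$-nearest-neighbor graph, with edges taken as undirected.

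\begin{theorem}[most stars are stable]\label{thm:most}
Let $X$ be $\sigma$-smooth. With probability at least $1-\delta$, the following holds for every graph of minimum degree at least $K>d(d+1)$, every $Y$ and every $\varepsilon>0$. If all edges are $\varepsilon$-tight, then all but $Cn\log K/K$ of the stars are $L^C\varepsilon$-fitted.
\end{theorem}

Thus any configuration that matches the edge lengths to logarithmically many bits also matches the bond angles at most nodes. The exceptional nodes may depend on $Y$.

\section{Lower bounds for I-GGNN}
Fix a sufficiently small constant $c_0=c_0(d)>0$. We call $Y$ an \emph{$\varepsilon$-decoy} for $(A,X)$ if all edges are $\varepsilon$-tight but $[n]$ is not $c_0$-fitted. Some $\varepsilon$-reading of $(A,X)$ then has exactly the edge lengths of $(A,Y)$. So no I-GGNN, of any depth or width, identifies $(A,X)$ with amplification below $c_0/\varepsilon$.

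\begin{theorem}[sharpness]\label{thm:lower}
There is $\sigma_0=\sigma_0(d)>0$ with the following properties.
\begin{enumerate}
\item[(a)] For infinitely many $n$, there are a $d(d+1)$-regular, $d(d+1)$-connected graph and a $\sigma_0$-smooth $X$ that has, with probability $1-o(1)$, an $\varepsilon$-decoy with $\varepsilon=\exp(-cn^{1/(d+2)})$.
\item[(b)] For all $K\ge2$, $n\ge2K^2$ and $\sigma\le\sigma_0$, there are a $K$-connected graph of maximum degree at most $2K+1$ and a $\sigma$-smooth $X$ that always has an $\varepsilon$-decoy with $\varepsilon=(C\sigma)^h$, where $h=\lfloor\log_K(n/2)\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
For (a), we take a ring of cliques in which each joint between consecutive cliques can be assembled in two ways. Among the exponentially many choices, some nontrivial one almost closes the ring. For (b), we take a $K$-ary tree that turns by a right angle at each level. A displacement of the root shrinks by a factor $C\sigma$ per level and is almost invisible at the leaves.
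\end{proof}

For $\sigma=1/n$, part (b) forces amplification $n^{\Omega(\log n/\log K)}$, matching \eqref{eq:kappa}. Part (a) shows that the first line of \eqref{eq:kappa} fails at $K=d(d+1)$, even for perturbations of constant size.

\section{Stability of E-GGNN}
For equivariant networks, the generic identification theorem of \citep{SD} survives at logarithmic precision.

\begin{theorem}[stability of E-GGNN]\label{thm:equi}
Let $X$ be $\sigma$-smooth. With probability at least $1-\delta$, for every connected $A$, a maximally expressive E-GGNN of depth at least $d+1$ identifies $(A,X)$ with amplification $L^C$.
\end{theorem}

\begin{proof}[Proof idea]
The output determines each $(d+1)$-hop neighborhood up to a rigid motion and an error $O(\varepsilon)$. Adjacent neighborhoods overlap in $d+1$ points, so their motions nearly agree. The resulting errors add along a path.
\end{proof}

The gap also affects the approximation of simple local quantities. Consider the bond-angle energy
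\[
E(A,X)=\sum_{i}\Bigl\|\sum_{j\in\N_i}(x_i-x_j)\Bigr\|^2 .
\]
An E-GGNN with one layer and one vector channel computes $E$ exactly.

\begin{corollary}\label{cor:approx}
For every $K\ge2$ there is $\gamma=\gamma(d,K)>0$ such that, for all large $n$, there are a $K$-connected graph of maximum degree at most $2K+1$ and two $1/n$-smooth distributions with the following property. Every function of the edge lengths with Lipschitz constant at most $n^{\gamma\log n}$ in the maximum norm differs from $E$ by more than $1$, with probability at least $\gamma$, under one of the two distributions.
\end{corollary}

This rules out all I-GGNNs with a bounded total number of layers, Lipschitz activations, and polynomially bounded widths and weights.

\section{Limitations and Future Work}
Our upper bounds concern the information in noisy edge measurements. They do not give an efficient algorithm or a small network that recovers the shape. Our lower bounds use specially constructed graphs, and nearest-neighbor graphs may behave better. They concern networks that receive only lengths, not networks that also receive angles. The exponent in \eqref{eq:kappa} is shown to be optimal for polynomially small $\sigma$, and we have not optimized the constants. At $K=d(d+1)$, the number of bits lies between $n^{1/(d+2)}$ and $n^2\log n$, up to constants, and its exact order remains open.

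\appendix
\section{Related Work}\label{app:related}
\paragraph{Rigidity with noise}
Generic global rigidity was characterized in \citep{Co,GHT}. Anderson et al.\ \citep{ASMF} showed that globally rigid networks tolerate sufficiently small noise, with constants that depend on the instance. Error bounds are known for lateration graphs \citep{AV} and for random geometric graphs \citep{JM}. Eigenvalues of stiffness matrices \citep{JT,LNPR} measure first-order stability, which does not exclude distant near-solutions. We know of no earlier bound on global stability in terms of connectivity alone. Quantitative separation for combinatorial graph networks is studied in \citep{DD}.

\paragraph{Comparison with \citep{V}}
The random ordering count in Lemma~\ref{lem:stars}, and the idea of deleting nodes whose neighborhoods are cliques, come from Vill\'anyi's proof. An exact argument only needs to find one such node. A stable argument must find many, delete them simultaneously, and work with singular values in place of ranks. It must also handle competitors $Y$ that are degenerate, or that differ from $X$ at many scales. Lemmas~\ref{lem:sard} and~\ref{lem:cert} address these points.

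\paragraph{Other techniques}
Lemma~\ref{lem:sard} is a quantitative relative of Connelly's theorem that a framework equivalent to a generic one shares its stresses \citep{Co}. It is in the spirit of quantitative Sard theory \citep{YC} and uses the critical point method \citep{BPR}. The graph in Theorem~\ref{thm:lower}(a) is a variant of the examples of \citep{LY}. Its analysis is a noncommutative analogue of random subset sum \citep{Lu}. The link between cycles and partition problems goes back to Saxe \citep{Sa}. The recovery of the graph and of local neighborhoods in Appendix~\ref{app:net} follows \citep{SD}, with errors tracked.

\section{Proofs}\label{app:proofs}
We write $D=d(d+1)/2$, and $s_1\ge s_2\ge\cdots$ for singular values. The only random events used for the upper bounds are those of Lemmas~\ref{lem:gp} and~\ref{lem:sard}.

\subsection{Two properties of smooth point clouds}
\begin{lemma}\label{lem:gp}
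There is $M=L^C$ such that, with probability at least $1-\delta/2$, the following hold.
\begin{enumerate}
\item[(G1)] For distinct $v,a_1,\dots,a_d$, the matrix with columns $x_{a_i}-x_v$ has an inverse of norm at most $M$.
\item[(G2)] For distinct $v,a_1,\dots,a_D$, every symmetric matrix $S$ satisfies
$\|S\|\le M\max_i|(x_{a_i}-x_v)^\top S(x_{a_i}-x_v)|$.
\item[(G3)] The lengths of any two distinct pairs differ by at least $1/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each condition follows from a lower bound $C/M$ on the absolute value of a fixed nonzero polynomial $p$ in boundedly many points. This polynomial is a determinant for (G1) and (G2), and a difference of squared lengths for (G3). On a fixed cube, the set $\{|p|\le\tau\}$ has volume at most $C\tau^{1/\deg p}$ \citep{CW}. The joint density is at most $\sigma^{-C}$ and there are at most $n^C$ tuples, so a union bound applies.
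\end{proof}

By (G1), two rigid motions that agree within $\eta$ at $d+1$ of the points agree within $CM\eta$ on $[-2,2]^d$. Summing along paths gives the following rule.

\medskip\noindent\textbf{Gluing.} \emph{Suppose each node $v$ of a connected graph with at most $n$ nodes is assigned an $\eta$-fitted set $Z_v$, and $|Z_u\cap Z_v|\ge d+1$ for adjacent $u,v$. Then $\bigcup_v Z_v$ is $CnM\eta$-fitted.}\medskip

For a graph $H$ with $m$ edges on $w$ of the nodes, define $f_H:\RR^{dw}\times\RR^{dw}\to\RR^m$ by
\[
f_H(X,Y)=\bigl(\|x_i-x_j\|^2-\|y_i-y_j\|^2\bigr)_{ij\in H}.
\]
We write $\partial f_H=(\partial_Xf_H,\partial_Yf_H)$ for its Jacobian.

\begin{lemma}[few large singular values]\label{lem:sard}
With probability at least $1-\delta/2$, the following holds. For every such $H$ with $m\le(d+1)w$, every integer $t\ge1$ with $dw+t-1\le m$, and every $Y$,
\[
s_{dw+t-1}\bigl(\partial f_H(X,Y)\bigr)\le L^{Cw/t}\,\|f_H(X,Y)\|.
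\]
\end{lemma}
\begin{proof}
Fix $H$, $t$ and $P>0$. Put $f=f_H$, $N=dw$ and $k=N+t-1$. Let $\Omega$ be the set of $X\in[-2,2]^N$ for which $s_k(\partial f)>P\|f\|$ at some $(X,Y)$. We will show that
\begin{equation}\label{eq:vol}
\operatorname{vol}\Omega\le(Cw)^{Cw}P^{-t}.
\end{equation}
This suffices. The density of the $w$ points is at most $\sigma^{-dw}$, and for each $w$ there are at most $n^{Cw}$ pairs $(H,t)$. With $P=L^{C'w/t}$, the total failure probability is at most $\sum_{w\ge1}L^{(C-C')w}\le\delta/2$ for large $C'$.

\emph{Step 1: a polynomial condition.}
Let $\Sigma_j$ be the sum of the squared $j\times j$ minors of $\partial f$. It is a polynomial in $(X,Y)$ of degree at most $2j$, and it equals the $j$th elementary symmetric function of $s_1^2,\dots,s_m^2$. Every $(k-1)$-subset of $[m]$ omits an index at most $k$, and every $k$-subset contains an index at least $k$. Hence
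\[
s_k^2\,\Sigma_{k-1}/m\le\Sigma_k\le m\,s_k^2\,\Sigma_{k-1}.
\]
Set $g_0=m\Sigma_k-P^2\|f\|^2\Sigma_{k-1}$. Then
\[
s_k>P\|f\|\ \Longrightarrow\ g_0>0\ \Longrightarrow\ s_k>P\|f\|/m .
\]
For $\rho>0$, let $g=g_0\,\|f\|^2(\rho^2-\|Y\|^2)$, a polynomial of degree at most $Cw$. Let $\Omega_\rho$ be the set of $X\in[-2,2]^N$ with $\max_{\|Y\|\le\rho}g(X,Y)\ge1$.

If $X\in\Omega$, the open set $\{Y:g_0>0\}$ is nonempty. It contains a point with $f\ne0$, because $f(X,\cdot)$ is a nonzero polynomial map. Thus $X\in\Omega_\rho$ for large $\rho$. The sets $\Omega_\rho$ increase with $\rho$, so it is enough to prove the bound \eqref{eq:vol} for each of them.

\emph{Step 2: choosing $Y$ algebraically.}
By the theorems of Sard and Fubini, there is $a\in\RR^N$ with $\|a\|<1/(2\rho)$ that is a regular value of $Y\mapsto\nabla_Yg(X,Y)$ for almost every $X$. For $X\in\Omega_\rho$, a maximizer of $g-\langle a,Y\rangle$ on $\|Y\|\le\rho$ has $g\ge1-2\rho\|a\|>0$. It is therefore an interior point, and satisfies $\nabla_Yg=a$. Define
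\[
\Gamma=\{(X,Y): X\in(-2,2)^N,\ \|Y\|<\rho,\ g>0,\ \nabla_Yg=a,\ \det\nabla_Y^2g\ne0\}.
\]
This is a manifold that is locally the graph of a smooth function $Y(X)$. Its projection covers almost all of $\Omega_\rho$. On $\Gamma$ we have $f\ne0$ and $s_k>P\|f\|/m$.

\emph{Step 3: expansion along $\Gamma$.}
At a point of $\Gamma$, choose a coordinate $f_\alpha$ of largest absolute value, and put $\varphi=f/f_\alpha$. Its value at this point lies in $[-1,1]^m$. Let a prime denote differentiation along $\Gamma$ in the coordinates $X$. Then
\[
f_\alpha\,\varphi'=\partial_Xf+(\partial_Yf)\,Y'-\varphi\,f_\alpha' .
\]
Translation invariance gives $\operatorname{rank}\partial_Yf\le N-d\le N-2$. Let $\Pi$ be the orthogonal projection whose kernel is spanned by $\varphi$ and the range of $\partial_Yf$. This kernel has dimension at most $N-1$, and $\Pi\,\partial f=(f_\alpha\Pi\varphi',\,0)$. Consequently
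\[
s_t(\varphi')\ge\frac{s_t(\Pi\,\partial f)}{|f_\alpha|}\ge\frac{s_{t+N-1}(\partial f)}{\|f\|}>\frac Pm .
\]
Some $t\times t$ minor of $\varphi'$, with rows $J$ and columns $I$, therefore has absolute value at least $2^{-(m+N)}(P/m)^t$. Up to sign, this minor is the Jacobian determinant of $\psi=(\varphi_J,X_{[N]\setminus I})$.

\emph{Step 4: the area formula.}
Partition $\Gamma$ into at most $m2^{m+N}$ Borel pieces according to the first valid choice of $(\alpha,I,J)$. On each piece, $\psi$ takes values in $[-2,2]^N$. The points of the piece at which $\psi=(b,b')$ solve the $2N$ polynomial equations
\[
\nabla_Yg=a,\qquad f_j=b_jf_\alpha\quad(j\in J),\qquad X_{[N]\setminus I}=b'.
\]
They are nonsingular solutions, since $\nabla_Y^2g$ is invertible, $f_\alpha\neq0$ and the minor is nonzero. By B\'ezout's theorem, there are at most $(Cw)^N2^t$ of them. The area formula now bounds the volume of the projection of the piece by
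\[
(Cw)^N2^t\cdot4^N\cdot2^{m+N}(m/P)^t .
\]
Summing over the pieces proves \eqref{eq:vol}.
\end{proof}

Until Appendix~\ref{app:lower}, we fix an $X$ that satisfies the conclusions of both lemmas.

\subsection{Many stars are fitted}
Let $H$ be a graph on some of the nodes, with minimum degree at least $2D$. Suppose that its edges are $\varepsilon$-tight, and let $0<\varepsilon\le\eta\le1$. In this subsection, neighborhoods refer to $H$. For a node $v$ and $I\subseteq\N_v$, define the \emph{defect}
\[
\Delta_v(I)=\min_{B\in\RR^{d\times d}}\ \max_{a\in I}\ \|(y_a-y_v)-B(x_a-x_v)\|,
\qquad \eta_v=\Delta_v(\N_v).
\]
There is $Q=L^C$ for which the following hold.
\begin{enumerate}
\item[(D1)] If $|I\cap I'|\ge d$, then $\Delta_v(I\cup I')\le Q\max\{\Delta_v(I),\Delta_v(I')\}$.
\item[(D2)] If $I_0\subsetneq I$ and $|I_0|=d$, then $\Delta_v(I_0\cup\{a\})\ge\Delta_v(I)/Q$ for some $a\in I\setminus I_0$.
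\item[(D3)] If $\eta_v\le\eta$, then the star of $v$ is $Q\eta$-fitted.
\end{enumerate}
For (D1), property (G1) shows that the two optimal matrices differ by at most $CM$ times the larger defect. For (D2), let $B_0$ be the matrix that is exact on $I_0$. It differs from an optimal matrix for $I_0\cup\{a\}$ by at most $CM\Delta_v(I_0\cup\{a\})$, so its residual at $a$ obeys a bound of the same form. Its largest residual on $I$ is at least $\Delta_v(I)$. For (D3), an optimal $B$ changes the length of each $x_a-x_v$ by at most $2\eta$. By (G2), $\|B^\top B-\mathrm{Id}\|\le CM\eta$, so the polar decomposition gives an orthogonal matrix within $CM\eta$ of $B$.

Call $v$ \emph{bent} if $\eta_v>\eta$. A \emph{witness} for a bent node $v$ is a set $I$ of $d+1$ neighbors with $\Delta_v(I)\ge Q^{-2D}\eta_v$. A \emph{certificate} is a nonempty subgraph of $H$ with an ordering of its nodes, such that the earlier neighbors of each node in the subgraph either number at most $d$ or form a witness for it. We say that an edge is \emph{owned} by its later endpoint.

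\begin{lemma}\label{lem:cert}
If there is a certificate with $w$ nodes and $m\ge dw$ edges, then
\[
\eta\le L^{Cw/(m-dw+1)}\,\varepsilon .
\]
\end{lemma}
\begin{proof}
Let $f$ be the length map of the certificate, and put $z_i=(x_i,y_i)\in\RR^{2d}$. Up to a factor $2$ and signs of columns, $\partial f$ is the matrix $R$ whose row for an edge $ij$ has $z_i-z_j$ in column block $i$ and $z_j-z_i$ in column block $j$.

Let $B_v$ attain $\eta_v$. Edge lengths in $Y$ are bounded, so $\eta_v\le C$, and (G1) gives $\|B_v\|\le CM$. In column block $v$, apply the linear map
\[
(\xi,\zeta)\longmapsto\Bigl(\xi,\ \frac{\zeta-B_v\xi}{\max\{\eta_v,\eta\}}\Bigr),
\]
and call the resulting matrix $\tilde R$. These maps have norm at most $CM/\eta$, and they send every edge vector at $v$ to a vector of norm at most $C$. Therefore
\begin{equation}\label{eq:scale}
s_1(\tilde R)\le L^C,\qquad s_j(R)\ge\eta L^{-C}s_j(\tilde R)\quad\text{for all }j.
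\end{equation}

Consider the rows owned by $v$, restricted to block $v$, and write them as $(\xi_a,r_a)$. We claim that they span a parallelepiped of volume at least $L^{-C}$. If there are at most $d$ rows, this follows from (G1) applied to the $\xi_a$.

Otherwise the rows come from a witness $I$. Let $B'$ satisfy $B'\xi_a=r_a$ on the first $d$ rows, so that $\|B'\|\le CM$. On the last row,
\[
\|r_a-B'\xi_a\|\ge\Delta_v(I)/\eta_v\ge Q^{-2D},
\]
as we see by using $B_v+\eta_vB'$ in the definition of the defect. The shear $(\xi,r)\mapsto(\xi,r-B'\xi)$ has norm at most $CM$. After the shear, the volume is this residual times the absolute determinant of the first $d$ vectors $\xi_a$. The claim follows.

Rows owned by nodes before $v$ vanish in block $v$. Orthogonalizing the rows owned by $v$ against them therefore leaves block $v$ unchanged. So the volume spanned by all rows is at least the product of the volumes above:
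\[
\prod_{j=1}^m s_j(\tilde R)\ge L^{-Cw}.
\]
Since $m\le(d+1)w$ and $s_1(\tilde R)\le L^C$, the product of the last $t$ singular values is also at least $L^{-Cw}$, for any $1\le t\le m$. By \eqref{eq:scale}, $s_{m-t+1}(R)\ge\eta L^{-Cw/t}$.

Take $t=\lfloor(m-dw)/2\rfloor+1$, so that $dw+t-1\le m-t+1$. Lemma~\ref{lem:sard} and $\|f\|\le C\sqrt m\,\varepsilon$ give $s_{m-t+1}(R)\le L^{Cw/t}\varepsilon$. Since $t\ge(m-dw+1)/2$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:stars}
Let $H$ have $w$ nodes and minimum degree at least $K$, and let all its edges be $\varepsilon$-tight, with $\varepsilon>0$. Put $\beta=1/(8D+4)$.
\begin{enumerate}
\item[(i)] If $K\ge2D$, at least one star is $L^{Cw}\varepsilon$-fitted.
\item[(ii)] If $K>2D$, at least $\beta w$ stars are $L^C\varepsilon$-fitted.
\item[(iii)] If $K>2D$, all but $Cw\log K/K$ stars are $L^C\varepsilon$-fitted.
\end{enumerate}
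\end{lemma}
\begin{proof}
Take $\eta=L^{C'w}\varepsilon$ for (i) and $\eta=L^{C'}\varepsilon$ otherwise, with $C'$ sufficiently large. If $\eta>1$, every star is $C\eta$-fitted by a translation. So assume $\eta\le1$. By (D3), it suffices to count nodes that are not bent.

\emph{Parts (i) and (ii).}
Let $k=2D$ for (i) and $k=2D+1$ for (ii). For each node $v$, choose a set $\N_v^*$ of $k$ neighbors. By (D2), we can arrange that $\Delta_v(\N_v^*)\ge\eta_v/Q$. Order the nodes uniformly at random, and let $I_v$ consist of the members of $\N_v^*$ that precede $v$. Its size $i$ is uniform on $\{0,\dots,k\}$. Given $i$, it is a uniform $i$-subset.

Suppose that $v$ is bent and $i\ge d+1$. We claim that $I_v$ contains a witness with conditional probability at least $i/k$. Generate $I_v$ by deleting random elements of $\N_v^*$ one at a time. When the current set has $j\ge d+2$ elements, any two of its $(j-1)$-subsets cover it and share at least $d$ elements. By (D1), at most one deletion reduces the defect by a factor greater than $Q$. We avoid all such deletions with probability at least $\prod_{j=i+1}^k(j-1)/j=i/k$. In that case, (D2) gives $d+1$ elements of $I_v$ with defect at least $Q^{-(k-i+2)}\eta_v\ge Q^{-2D}\eta_v$. This proves the claim.

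Build a certificate on all $w$ nodes by joining $v$ to a witness in $I_v$ if there is one, and to $\min\{|I_v|,d\}$ members of $I_v$ otherwise. Every node owns at least $d-D/(k+1)\ge d-\frac12$ edges in expectation. For a bent node, the expectation is at least
\[
d-\frac{D}{k+1}+\frac1{k+1}\sum_{i=d+1}^k\frac ik\;=\;d+\frac12-\frac Dk .
\]
In (i), this equals $d$. If all nodes were bent, some order would give $m\ge dw$. In (ii), it equals $d+\frac1{2k}$. If fewer than $\beta w=w/(4k)$ nodes were not bent, some order would give $m\ge dw+w/(4k)$. Either conclusion contradicts Lemma~\ref{lem:cert} for large $C'$.

\emph{Part (iii).}
We may assume that $K$ is large, since otherwise the claim is vacuous. Sample each node with probability $\ln K/\lfloor K/d\rfloor$. Splitting a neighborhood into $d$ groups shows that a node has fewer than $d$ sampled neighbors with probability at most $d/K$. Add all such nodes to the sample. We obtain a nonempty set $S$, of size at most $Cw\log K/K$, such that each $v\notin S$ has a set $I_v^0$ of $d$ neighbors in $S$.

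Let $b$ be the number of bent nodes outside $S$. For each such $v$, (D2) provides a neighbor $a(v)$ for which $I_v^0\cup\{a(v)\}$ is a witness. Take $S$, these $b$ nodes and the nodes $a(v)$, and let $w'\le|S|+2b$ be their number. Put $S$ first, and order the rest so that $a(v)$ precedes $v$ for at least $b/2$ of the bent nodes. A random order achieves this on average.

Join each chosen $v\notin S$ to $I_v^0$, and also to $a(v)$ if $v$ is bent and $a(v)$ is earlier. This is a certificate with
\[
m\ge d(w'-|S|)+b/2 .
\]
If $b\ge4d|S|$, then $m-dw'\ge b/4\ge w'/12$, contradicting Lemma~\ref{lem:cert}. So there are at most $(4d+1)|S|$ bent nodes.
\end{proof}

Part (iii) proves Theorem~\ref{thm:most}.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $H$ be a $K$-connected graph on $W\subseteq[n]$ whose edges are $\varepsilon$-tight, and put $w=|W|$. Suppose first that $K>2D$.

\emph{Step 1: a large set of removable nodes.}
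We construct $U\subseteq W$ with $|W\setminus U|\le K^{-c}w$ such that
\begin{equation}\label{eq:piece}
Z\cup\partial Z\text{ is $L^C\varepsilon$-fitted for every connected }Z\subseteq U.
\end{equation}
Here connectivity refers to $H$, and $\partial Z$ is the set of nodes outside $Z$ with an $H$-neighbor in $Z$.

Let $P=L^C$ be the factor in Lemma~\ref{lem:stars}(ii) and (iii), and let $r=2/\beta$. For $0\le j<r$, put $\varepsilon_j=(2P)^j\varepsilon$, and let $H_j\supseteq H$ be the graph of all $\varepsilon_j$-tight pairs in $W$. Let $U_j$ be the set of nodes whose $H_j$-star is $P\varepsilon_j$-fitted. Each $U_j$ has at least $\beta w$ elements, so
\[
w\ge\Bigl|\bigcup_jU_j\Bigr|\ge2w-\sum_{i<j}|U_i\cap U_j|.
\]
Hence $U=U_i\cap U_j$ has at least $w/r^2$ elements for some $i<j$. Using Lemma~\ref{lem:stars}(iii) as well, we obtain
\[
|W\setminus U|\le w\min\{1-r^{-2},\ C\log K/K\}\le K^{-c}w .
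\]

Let $u,v\in U$ be adjacent in $H$. The $H$-star of $u$ contains $u$ and $v$. All its pairs are $\varepsilon_{i+1}$-tight, because $u\in U_i$. Since $\varepsilon_{i+1}\le\varepsilon_j$, it is contained in the $H_j$-stars of both $u$ and $v$. These two stars therefore share at least $d+1$ nodes, and both are $P\varepsilon_j$-fitted. Gluing proves \eqref{eq:piece}.

\emph{Step 2: removing them.}
If $w=K+1$, then $H$ is complete and any fitted star is all of $W$. Otherwise choose $W'$ with $W\setminus U\subseteq W'\subsetneq W$ and
\[
|W'|=\max\{K+1,\ |W\setminus U|\}.
\]
Form $H'$ from the induced graph $H[W']$ by making $\partial Z$ a clique for each component $Z$ of $H-W'$. By \eqref{eq:piece}, all edges of $H'$ are $L^C\varepsilon$-tight.

The graph $H'$ is $K$-connected. Indeed, after deleting fewer than $K$ nodes of $W'$, any two remaining nodes are joined by a path in $H$. Each excursion of this path into a component $Z$ can be replaced by an edge of $H'$. Moreover, $|\partial Z|\ge K\ge d+1$, because $\partial Z$ either separates $H$ or equals $W'$.

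Suppose now that $W'$ is $\eta$-fitted by a motion $g$. The motion that fits $Z\cup\partial Z$ agrees with $g$ within $\eta+L^C\varepsilon$ on $\partial Z$. By (G1), $g$ fits $Z$ within $L^C(\eta+\varepsilon)$. This holds for every $Z$, so $W$ is $L^C(\eta+\varepsilon)$-fitted.

\emph{Step 3: iteration.}
We have shown that if the conclusion of the theorem holds for $H'$ with a factor $\kappa'\ge1$, then it holds for $H$ with the factor $L^C\kappa'$. Starting from $A$, we reach $K+1$ nodes after at most $C\log n/\log K$ rounds. This proves the first line of \eqref{eq:kappa}.

If $K=2D$, let $U$ consist of the single node given by Lemma~\ref{lem:stars}(i). Then \eqref{eq:piece} holds with $L^{Cn}$ in place of $L^C$, and Step 2 applies with this factor. There are at most $n$ rounds, which proves the second line. \qed

\subsection{Proofs of Corollary~\ref{cor:inv} and Theorem~\ref{thm:equi}}\label{app:net}
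By enlarging $C$, we may assume $\varepsilon<1/(4M)$. Suppose that $\varepsilon$-readings $r$ of $(A,X)$ and $\hat r$ of $(\hat A,Y)$ give the same output. For either kind of network, injectivity lets us relabel so that each node has the same multiset of read lengths in both graphs. In particular, degrees agree.

Let $ij$ be an edge of $\hat A$. Each of $i$ and $j$ is incident to an edge of $A$ whose length in $X$ is within $2\varepsilon$ of $\|y_i-y_j\|$. By (G3), these two edges coincide, so they equal $ij$. Thus $\hat A\subseteq A$, and equality of degrees gives $\hat A=A$. All edges are $2\varepsilon$-tight, so Theorem~\ref{thm:main} proves Corollary~\ref{cor:inv}.

For an E-GGNN, the relabeling can be chosen so that $\hat v_i^{(T)}=O_iv_i^{(T)}$ with $O_i\in O(d)$. Suppose that $\hat v_j^{(t)}=O_iv_j^{(t)}$ for some $j$ and $t\ge1$. Equivariance and injectivity give
\[
\lms(\hat v_a^{(t-1)},\hat r_{ja}):a\in\N_j\rms=\lms(O_iv_a^{(t-1)},O_ir_{ja}):a\in\N_j\rms .
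\]
By (G3), the lengths force each $a$ to be matched with itself. Induction along paths from $i$ now gives
\[
\|(y_a-y_i)-O_i(x_a-x_i)\|\le2(d+1)\varepsilon
\]
for all $a$ within $d+1$ hops of $i$. Thus every $(d+1)$-hop neighborhood is $C\varepsilon$-fitted. If $n\le d$, this neighborhood is all of $[n]$. Otherwise, the neighborhoods of adjacent nodes share the $d$-hop neighborhood of either node, which has at least $d+1$ elements. Gluing proves Theorem~\ref{thm:equi}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Part (a): the graph.}
Arrange cliques of size $2D$, called \emph{bodies}, in a ring. Connect consecutive bodies by $D$ disjoint edges, called a \emph{joint}, so that every node belongs to exactly one joint. The graph is $2D$-regular. Deleting fewer than $2D$ nodes leaves every body nonempty and destroys at most one joint. Hence the graph is $2D$-connected.

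\paragraph{A joint with two assemblies.}
Let $T_0$ be translation by the first basis vector $e_1$. Consider pairs $(a,b)$ near $(0,-e_1/2)$ with $\langle T_0b-a,e_1\rangle=\frac12$. They satisfy $\|a-T_0b\|=\|a-b\|$. Each pair defines a functional
\[
\xi\longmapsto\langle\xi(T_0b),\,T_0b-a\rangle
\]
on the $D$-dimensional space of infinitesimal rigid motions. For fixed $b$, the admissible vectors $T_0b-a$ span $\RR^d$. So only $\xi=0$ is annihilated by all these functionals, and we can choose $D$ pairs $(a_i,b_i)$ with independent functionals. Since $D\ge d+1$, a small admissible perturbation also makes each of $\{a_i\}$ and $\{b_i\}$ affinely span $\RR^d$.

Now let all $2D$ points vary freely, and consider the equations
\[
\|a_i-Tb_i\|^2-\|a_i-b_i\|^2=0,\qquad i=1,\dots,D,
\]
for a rigid motion $T$. At the chosen points and $T=T_0$, their derivative in $T$ is invertible. Their derivative in $(a_1,\dots,a_D)$ is onto, since the gradient of equation $i$ in $a_i$ is $-2e_1$. The implicit function theorem gives a solution $T(a,b)$ near $T_0$ that is a submersion.

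Let each point be uniform in a cube of side $\sigma_0$ around its chosen position. For small $\sigma_0$, the motion $T$ then has a density bounded by $C$ with respect to Haar measure. If the $a_i$ lie on one body and the $b_i$ on the next, applying $T$ to the second body preserves the joint's lengths. If the roles of $a$ and $b$ are exchanged, $T^{-1}$ does so.

\paragraph{Closing the ring.}
A \emph{block} consists of $h$ independent joints of the first kind, followed by $h$ of the second kind. Write their motions in order as
\[
T_1,\dots,T_h,\ (T_h')^{-1},\dots,(T_1')^{-1}.
\]
All $T_j$ and $T_j'$ are independent and identically distributed. For nonempty $J\subseteq[h]$, let $T_J$ and $T_J'$ be the products over $J$ in increasing order.

These products have translation parts of norm at most $Ch$. Partition that region of $O(d)\times\RR^d$ into at most $Ch^d2^h$ cells of diameter at most $2^{-h/D}$. Each cell has Haar measure at most $C2^{-h}$.

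If $J\ne\tilde J$, some index belongs to exactly one of them. Conditioning on all other motions, and using that Haar measure is bi-invariant, we see that $T_J$ and $T_{\tilde J}$ share a cell with probability at most $C2^{-h}$. So the expected number of ordered pairs $(J,\tilde J)$ that share a cell, including equal pairs, is at most $C2^h$. By the inequalities of Cauchy--Schwarz and Jensen, the set $\mathcal O$ of cells occupied by the $T_J$ satisfies $\mathbb E|\mathcal O|\ge c2^h$.

The set $\mathcal O'$ of cells occupied by the $T_J'$ is an independent copy of $\mathcal O$. Applying Cauchy--Schwarz again,
\[
\Pr(\mathcal O\cap\mathcal O'\ne\emptyset)\ge\frac{\mathbb E|\mathcal O\cap\mathcal O'|}{2^h}
\ge\frac{(\mathbb E|\mathcal O|)^2}{Ch^d4^h}\ge ch^{-d}.
\]
Let the ring consist of $h^{d+1}$ blocks, so that $n=4Dh^{d+2}$. With probability at least $1-e^{-ch}$, some block has products $T_J$ and $T'_{J'}$ in the same cell.

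Number the bodies of that block $0,\dots,2h$, and put $g_0=\mathrm{Id}$. If joint $j$ is selected by $J$ or $J'$, let $g_j$ be $g_{j-1}$ multiplied on the right by the motion of that joint. Otherwise let $g_j=g_{j-1}$. Obtain $Y$ by applying $g_j$ to body $j$ for $0<j<2h$, leaving all other bodies fixed. Only the last joint of the block changes its lengths. Since $g_{2h}=T_J(T'_{J'})^{-1}$, they change by at most $Ch2^{-h/D}$, which is at most $\exp(-cn^{1/(d+2)})$ for large $h$.

Finally, take $j\in J$. Each body contains a well-conditioned simplex. If $[n]$ is $\eta$-fitted, then $g_{j-1}$ and $g_{j-1}T_j$ agree within $C\eta$ on $[-2,2]^d$. As $T_j$ is close to a unit translation, this forces $\eta\ge c$. Hence $Y$ is a decoy.

\paragraph{Part (b): the graph.}
Take a complete $K$-ary tree of depth $h\ge2$. It has at most $2K^h\le n$ nodes. List its leaves and all unused nodes in a row, and join two of them if they are at most $K$ places apart. This part of the graph is $K$-connected. After deleting fewer than $K$ nodes, each remaining internal node has a child whose whole subtree is intact. So the entire graph is $K$-connected. Its degrees are at most $2K+1$.

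Let $p_0=e_1$, $p_1=0$, $p_2=e_2$, $p_3=e_1+e_2$, and $p_{j+4}=p_j$. The vectors $u_j=p_j-p_{j-1}$ have unit length and satisfy $u_j\perp u_{j+1}$. Each node at level $j$ is uniform in the cube of side $\sigma$ centered at $p_j$. The unused nodes are distributed like the leaves.

\paragraph{The decoy.}
Translate the root by $q-p_0$, where $q=(3e_1+4e_2)/5$. Keep the leaves and the unused nodes fixed. Process the other nodes from the top down. For a node $v$ at level $j$ with parent $\pi$, set $y_v=x_v+t_vu_j$, where $t_v$ is the small solution of
\begin{equation}\label{eq:lever}
\|y_v-y_\pi\|=\|x_v-x_\pi\|.
\end{equation}
For small $\sigma$ and $|t_v|\le c$, the left side has derivative at least $\frac12$ in $t_v$. Indeed, the derivative is close to $\frac35$ at level $1$ and close to $1$ at later levels. At level $1$, the two sides differ by $O(\sigma)$ when $t_v=0$, so the solution exists and $|t_v|\le C\sigma$.

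If $|t_v|\le C\sigma$ and $a$ is a child of $v$, orthogonality gives
\[
\|x_a-y_v\|^2-\|x_a-x_v\|^2=-2t_v\langle u_j,x_a-x_v\rangle+t_v^2=O(\sigma|t_v|).
\]
Thus, for small $\sigma_0$, the displacements decrease by a factor $C\sigma$ at every level, and $|t_v|\le(C\sigma)^j$. Only the tree edges ending at leaves change length, and they change by at most $(C\sigma)^h$. The distance from the root to a node at level $2$ changes from $\sqrt2+O(\sigma)$ to $\sqrt{2/5}+O(\sigma)$. Hence $Y$ is a decoy. \qed

\subsection{Proof of Corollary~\ref{cor:approx}}
Use the construction of part (b) with $\sigma=1/n$, and let $\mu$ be the law of $X$. Constants may now depend on $K$. For large $n$, we have $\sum_{j\ge2}K^j(C\sigma)^{j-1}=O(\sigma)$.

On passing from $X$ to $Y$, each of the $K$ terms of $E$ at level $1$ changes by
\[
\|q+Ke_2\|^2-\|e_1+Ke_2\|^2+O(\sigma)=8K/5+O(\sigma).
\]
The root term changes by $O(\sigma)$, and each term at level $j\ge2$ changes by $O((C\sigma)^{j-1})$. The other terms do not change. So $E(A,Y)-E(A,X)\ge4$ for large $n$.

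The map $X\mapsto Y$ is triangular with respect to the levels. By \eqref{eq:lever}, its nontrivial diagonal derivatives are
\[
\frac{\langle x_v-x_\pi,u_j\rangle}{\langle y_v-y_\pi,u_j\rangle}.
\]
They equal $\frac53+O(\sigma)$ at level $1$ and $1+O((C\sigma)^{j-1})$ at levels $j\ge2$. The map is therefore injective, and its Jacobian determinant is bounded below by a positive constant.

Its image lies in a product of cubes: the root's cube is recentered at $q$, and the side at each level $1\le j<h$ is enlarged to $\sigma+2(C\sigma)^j$. This enlargement multiplies the volume by $O(1)$. The uniform distribution $\mu'$ on this product is $\sigma$-smooth, and the law of $Y$ is at most $C\mu'$.

Let $F$ be a function of the edge lengths with Lipschitz constant at most $(C\sigma)^{-h}=n^{\Omega(\log n)}$. Then $|F(X)-F(Y)|\le1$, so at least one of $X$ and $Y$ lies in $\mathcal B=\{|F-E|>1\}$. It follows that $\mu(\mathcal B)+C\mu'(\mathcal B)\ge1$, which proves the corollary. \qed

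\end{document}
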